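# Content Recommendation Beyond Look-Ahead: An Approximation Scheme for Bounded Content Spaces with an ETH-Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A content recommendation service leads a reader from one unread article to another until she leaves. Besbes, Gur and Zeevi showed that maximizing the value of the entire visit is NP-hard for arbitrary click probabilities, and proposed a one-step look-ahead heuristic. We study the problem when articles have $d$ bounded features, and the log-odds and log-values of clicks are Lipschitz in these features and vary over bounded ranges. Fix $d$, these bounds, and the numbers of topics, reader types and links. We compute a $(1-\varepsilon)$-optimal policy for $n$ articles in time $\tilde O(n)+2^{O(\varepsilon^{-d}\log(1/\varepsilon))}$, whatever the horizon and however rarely the reader leaves. The result covers logit readers when positions may be left empty, and general smooth host-dependent choice when all positions must be filled. Under the randomized exponential time hypothesis (ETH), the exponent $d$ cannot be lowered for either class. A main ingredient is a sharp inequality showing that, when links may be withheld, errors in a logit model do not compound along the path.

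KEYWORDS: content recommendation, dynamic assortment selection, approximation schemes, model misspecification.

## 1 Introduction

### 1.1 Background and motivation

Media sites place links to further articles at the end of each article. A click brings the reader to a page with new links, so a recommendation affects both the present click and the chance of later ones. Besbes, Gur and Zeevi (2016), henceforth BGZ, represent an article as a point in a *content space*. Its coordinates are *clickability*, which draws readers to the article, and *engageability*, which makes them click onward from it. Their field experiment shows that accounting for engageability increases clicks per visit.

BGZ also formulate the *content recommendation problem* (CRP) of maximizing the value of a whole visit. An article cannot be recommended after it has been read, so the CRP has exponentially many states. BGZ prove that it is NP-hard and turn to one-step look-ahead.

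These results leave the CRP unresolved in the model that BGZ estimate. The hardness proof uses arbitrary zero–one click probabilities. The guarantee for look-ahead assumes a single link and a catalog that is never depleted, and it decays exponentially with the horizon. The gap matters most when visits are long, as in video and music feeds.

**Main questions.** Does a low-dimensional content space make it possible to optimize the entire path, and at what computational cost? Must the click model become more accurate as visits become longer?

### 1.2 Main contributions

**An approximation scheme for the entire visit.** In a fixed bounded content space with Lipschitz primitives, the CRP can be solved to any fixed relative accuracy in time nearly linear in the catalog (Theorem 1). This includes the BGZ model with bounded article, topic and reader effects and click values within a bounded ratio. The horizon and the intercept, which governs the length of a visit, are unrestricted. In the same model, look-ahead of any fixed depth can lose more than 30 percent (Proposition 1).

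**A matching lower bound.** Our running time is exponential in $\varepsilon^{-d}$, up to a logarithm. Under randomized ETH, no smaller power of $1/\varepsilon$ suffices for the Lipschitz class, for any $d\ge1$ (Theorem 2). We also prove NP-hardness, and a weaker exponential lower bound, when articles differ only in clickability, engageability and value.

**Errors that do not accumulate.** Suppose that links may be withheld and that a logit model misstates every log-odds by at most $\delta$. We show that the model's optimal policy loses a fraction $O(\delta\log(eM/v))$ of the true optimum $v$, where $M$ bounds the continuation values (Theorem 3). The length of the visit does not appear. We also show that a small proportional reduction of a large stock of interchangeable articles is nearly harmless (Lemma 2). This allows the policy to track the reading history with counters whose size is independent of the catalog and the horizon.

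### 1.3 Relation to literature

**Sequential recommendation.** Ie et al. (2019) reduce long-run slate optimization to item-level values. This simplifies the choice of a slate but does not remove the exponential state space created by forbidding repeats. Ye et al. (2026) study logit preferences that evolve with exposure and choice, in an average-reward model with repeatable items and no departure. We know of no earlier approximation scheme for the CRP with unrestricted visit length.

**Approximation schemes.** Rounding items into types and counting the types is a standard method. The closest uses of it prove stability under rounding by coupling: Aouad and Segev (2023) for logit inventory planning, Segev (2025) for departing customers, and Akchen et al. (2026) for congested services. The last two obtain quasi-polynomial schemes. Fu et al. (2018) give polynomial schemes for stochastic dynamic programs whose internal state changes monotonically, whereas our host moves freely through the content space. Our counters borrow the idea of probabilistic counting from Morris (1978).

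**Robustness.** The usual simulation lemma (Kearns and Singh 2002) gives a relative error that grows with the effective horizon. Theorem 3 starts from a known property of logit assortments: every offered item is worth at least the value of the assortment (Talluri and van Ryzin 2004; Rusmevichientong and Topaloglu 2012). Our contribution is the sharp inequality for a whole path. For other choice models we use a splitting of transition probabilities in the manner of Nummelin (1978).

**Structure of the paper.** §2 gives the model and §3 the main results. §4 develops the stability results and the algorithm, and §5 concludes. Proofs are in the appendix.

## 2 The content recommendation problem

### 2.1 Formulation

There are $n$ articles, a separate landing article $x_0$, and $\ell$ link positions. As in BGZ, the horizon satisfies $1\le T\le n-\ell+1$. At each epoch the provider displays an *assortment* of distinct unread articles on the current article, called the *host*. The reader either leaves or clicks on some article $y$. A click earns $w(y)$ and makes $y$ the host. We write $V^*$ for the largest expected total value over all adaptive policies.

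An article is described by a topic in $\{1,\dots,K\}$ and a feature vector in $[0,1]^d$. All primitives are functions of these descriptions. Fix $R\ge1$. A function of several descriptions is *$R$-Lipschitz* if, with topics fixed, moving each feature vector by at most $t$ in the sup norm changes the function by at most $Rt$. We assume that $\ln w$ is $R$-Lipschitz and that $e^{-R}\le w\le1$.

### 2.2 Choice models

**Logit model.** Positions may be left empty. The reader has a type $u$ in a finite set $\mathcal U$. After each click, the type is updated by a known function of the current type and the clicked topic. At host $x$, a link to $y$ in position $p$ has odds

$$\phi=\exp\{\alpha+\lambda_p+\sigma_u(x,y)\},\tag{1}$$

where each $\sigma_u$ is $R$-Lipschitz and $|\sigma_u|\le R$. Link $i$ of assortment $A$ is clicked with probability $\phi_i/(1+\sum_{j\in A}\phi_j)$. The numbers $\alpha$ and $\lambda_p$ are arbitrary.

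**Smooth model.** All positions must be filled, and $|\mathcal U|=1$. Outcome $o\in\{0,\dots,\ell\}$ has probability $P(o\mid x,A)>0$, where $o=0$ means leaving. For each $o$, the function $\ln P(o\mid\cdot)$ is $R$-Lipschitz and takes values in some interval of length $R$. No parametric form is assumed, and the probability of leaving may be arbitrarily small.

**The BGZ specification.** BGZ use (1) with $\sigma_u(x,y)=\beta_x+\gamma_y+\mu_{x,y}+\theta_u$. Here $\beta$ is engageability, $\gamma$ is clickability, $\mu$ depends on the two topics, and $\theta$ reflects whether the reader has clicked before. When these four terms are bounded, this fits our logit model with $d=2$ for equal click values. It fits with $d=3$ for values within a bounded ratio.

With all positions filled, as BGZ require, it is an instance of the smooth model with parameter $4R$. Indeed, $\theta$ is constant after the first click, so it can be absorbed by giving $x_0$ its own topic.

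### 2.3 The sub-optimality of look-ahead

The *$k$-step look-ahead* policy takes, at each epoch, the first action of a plan that is optimal for the next $k+1$ epochs.

**Proposition 1 (Fixed depth does not suffice)** *For every $k$ there is an instance with $\ell=1$, $w\equiv1$, odds $e^{\alpha+\beta_x+\gamma_y}$ and $|\beta|,|\gamma|\le1.5$ in which $k$-step look-ahead earns less than $0.7V^*$.*

In the example, look-ahead spends the strong articles consecutively, although it is better to place them between weak ones. The article effects are within the range that BGZ report, but the intercept is much larger than in their data.

## 3 Optimizing the entire path

We assume that odds, probabilities and values are rational numbers supplied by an evaluation routine. Running times omit factors polynomial in $d$, $\log n$ and the cost of one evaluation.

**Theorem 1 (Approximation scheme)** *Consider either model of §2.2, and let $\varepsilon\in(0,1/2]$. Put $\delta=\varepsilon/(200R)$ in the logit model and $\delta=\varepsilon e^{-2R}/16$ in the smooth model, and let $N=K\lceil R/\delta\rceil^d$. A randomized policy earning at least $(1-\varepsilon)V^*$ can be computed in time*

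$$O(n)+\exp\big\{O\big(N'\,(R+\log(\ell N|\mathcal U|))\big)\big\},$$

*where $N'=N$ in the logit model and $N'=N+\ell$ in the smooth model. For fixed $d,K,R,\ell$ and $|\mathcal U|$, this is*

$$O(n)+2^{O(\varepsilon^{-d}\log(1/\varepsilon))}.$$

*In the logit model, the guarantee also holds against any reader whose log-odds differ from (1) by at most $\delta$, with $V^*$ the optimum against that reader. The differences may be unknown and may depend on the history and the assortment.*

The computation is done offline and produces a table. For fixed parameters, the policy makes $O(1)$ expected table look-ups per page.

The logit bound remains useful when parameters grow. Fix $d,K,\varepsilon$, and let $\ell$ and $|\mathcal U|$ be polynomial in $n$, so that the type can record fatigue through the epoch. The running time is then polynomial for fixed $R$ and quasi-polynomial for polylogarithmic $R$.

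We next show that the dependence on $\varepsilon$ is essentially optimal. We use randomized ETH in its clause form: no randomized algorithm decides 3SAT with $m$ clauses in time $2^{o(m)}$ (see Impagliazzo et al. 2001).

**Theorem 2 (Lower bounds)** *Assume randomized ETH and fix $\nu>0$. No algorithm computes and runs a $(1-\varepsilon)$-optimal policy, for all $\varepsilon$, within either of the following time bounds.*

*(a) $2^{O(\varepsilon^{-d+\nu})}\mathrm{poly}(n)$, in either model and for any fixed $d\ge1$, even when $\ell=K=R=|\mathcal U|=1$ and $w\equiv1$.*

*(b) $2^{O(\varepsilon^{-1/2+\nu})}\mathrm{poly}(n)$, when $\ell=1$, the odds are $e^{\alpha+\beta_x+\gamma_y}$ with $|\beta|,|\gamma|\le1$, and values differ by a factor of at most 16.*

*Without any hypothesis, exact optimization in case (b) is NP-hard.*

Part (a) uses a general Lipschitz interaction between host and link. Part (b) shows that the additive BGZ model is already hard.

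## 4 Why errors do not accumulate along the path

### 4.1 Errors in the click model

A *logit system* has finitely many states. Each state $s$ has a finite family of assortments that is closed under deleting links. A link $i$ has odds $\phi_i>0$, a value $w_i\ge0$, and a possibly random successor state. These depend only on $(s,i)$. Let $v(s)$ be the optimal value and $s_0$ the initial state. No content space or horizon is assumed.

For $\rho\ge1$, a *$\rho$-perturbed reader* uses odds $\psi_i\in[\phi_i/\rho,\rho\phi_i]$. These may depend on the whole history and on the assortment, so she need not follow a logit model.

**Theorem 3 (Sharp stability)** *In a logit system, let $M>0$ bound all the values $v(s)$, and put*

$$f(a)=\frac{a^\rho}{\rho M^{\rho-1}}.$$

*(i) Every optimal stationary policy of the system earns at least $f(v(s_0))$ against every $\rho$-perturbed reader.*

*(ii) Let $v^\circ$ be the optimal value against a $\rho$-perturbed reader. If $M$ also bounds all optimal continuation values against her, then $v(s_0)\ge f(v^\circ)$.*

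*(iii) For every $\rho$ and $a\in(0,1]$, there are systems with $M=1$ and $v(s_0)\to a$, and $\rho$-perturbed readers, for which $v^\circ\to f(a)$. Thus (i) cannot be improved, even by changing the policy.*

By (i) and (ii), planning with the wrong model earns at least

$$f(f(v^\circ))=\rho^{-(\rho+1)}\,(v^\circ/M)^{\rho^2-1}\,v^\circ .$$

The reason is that an optimal policy displays only links whose click would leave the provider at least as well off. Extra clicks therefore do no harm. The guarantee is governed by a uniform reduction of the odds, which amounts to a slightly more impatient reader.

In the smooth model, links cannot be withheld. There we simulate a policy and skip a small fraction of its steps.

**Lemma 1 (Skipping steps)** *Let $P$ and $P'$ be choice models on the same articles that depend only on the host and a full assortment, with common values in $[e^{-R},1]$. Suppose that, for some $\delta>0$ and all $o,x,x',A$,*

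$$e^{-\delta}\le\frac{P'(o\mid x,A)}{P(o\mid x,A)}\le e^{\delta},\qquad P'(o\mid x',A)\ge e^{-R}P(o\mid x,A).$$

*Then a policy earning $J$ under $P'$ can be converted into one earning at least $(1-2\delta e^{2R})J$ under $P$.*

### 4.2 Errors in the reading history

Divide $[0,1]^d$ into $\lceil R/\delta\rceil^d$ equal cubes and move each feature vector to the center of its cube. A *cell* is a pair consisting of a topic and a cube. There are $N$ cells, and articles in one cell are now interchangeable. We call the result the *cell model*.

A *node* is a pair consisting of a reader type and a host cell. There are $S=|\mathcal U|N$ nodes, apart from the starting position. There are also $N+1$ *resources*. Resource $0$ is time, with stock $c_0=T$. Resource $j\ge1$ has stock $c_j$ equal to the number of articles in cell $j$. A click into cell $j$ uses one unit of resources $0$ and $j$.

A *pattern* assigns cells to positions. It is feasible if time remains and each cell has enough unread articles. In particular, a resource with at least $\ell$ units left does not restrict the current pattern. We also allow the provider to stop, which does not change the optimum at the original stocks.

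Write $V(z,c)$ for the optimal value at node $z$ with stocks $c$, and $V(c)$ for the value at the start. Both are nondecreasing in $c$. Let $e_r$ be the $r$th unit vector.

**Lemma 2 (Reducing a large stock)** *If $q,D$ are positive integers and $c_r\ge SqD+\ell$, then*

$$V(c-De_r)\ge(1-S/q)\,V(c).$$

Large stocks therefore need not be tracked exactly. Given $\eta,\zeta\in(0,1)$, set

$$q=\Big\lceil\frac{S(N+1)}{\eta}\Big\rceil,\qquad\Delta=2Sq,\qquad B=\Big\lceil\frac{64\Delta^2(N+1)}{\zeta}\Big\rceil,\qquad C=2B+2\ell\Delta .$$

Call resource $r$ *abundant* if its initial stock satisfies $c_r\ge C$. In that case put $D_r=\lfloor c_r/\Delta\rfloor$ and $m_r=c_r-3D_r/4\ge B$.

The *counter model* tracks the other resources exactly, and replaces each abundant stock by a counter that starts at $B$. Whenever a unit of resource $r$ is used, its counter decreases by one with probability $B/m_r$, independently of the past. The resource imposes no restriction while its counter is positive, and is unavailable afterwards. Let $\tilde V$ be the optimal value of this model.

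**Lemma 3 (Random counters)** *One has $\tilde V\ge(1-\eta)(1-\zeta)V(c)$. Moreover, under any policy and any reader behavior, with probability at least $1-\zeta$ every pattern allowed by the counter model during the visit is feasible in the cell model.*

### 4.3 The recommendation procedure

---

**Path-planning procedure.** Input: an instance and $\varepsilon$.

1. Form the cell model, with $\delta$ as in Theorem 1.
2. Form the counter model with $\eta=\varepsilon/8$ and $\zeta=\varepsilon e^{-6R}/8$. Compute an optimal stationary policy by linear programming.
3. During a visit, maintain the counters and fill each prescribed pattern with the first unread articles of its cells. If the policy stops or prescribes an infeasible pattern, continue arbitrarily.
4. In the smooth model, run the policy of step 3 through the conversion of Lemma 1.

---

## 5 Concluding remarks

A bounded content space of fixed dimension makes the entire browsing path approximable in nearly linear time. Under randomized ETH, its dimension determines the cost of accuracy for the Lipschitz class.

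The constants in our scheme are large, and we do not propose the table as a production algorithm. Theorem 3 has small constants and applies to any logit system in which links may be withheld.

Two questions remain open for the additive model. With unequal values, its optimal exponent lies between $1/2$ and $3$. We also do not know whether it has a polynomial-time scheme when clickability and engageability are unbounded.

## Appendix: Proofs

### A.1 Look-ahead

**Proof of Proposition 1.** Let $L$ be a large multiple of 100. There are $L/100$ strong articles with $\beta=\gamma=\frac12\ln20$, and $L^2$ weak articles with $\beta=\gamma=-\frac12\ln20$. The landing article is strong, $e^\alpha=L/20$, and $T=L^2$. The odds are $L$ between strong articles, $L/20$ between articles of different kinds, and $L/400$ between weak ones.

While at least $k+1$ strong articles remain, look-ahead recommends a strong one. Afterwards, at most $2k+1$ steps involve a strong article, and the expected number of other clicks is at most $L/400$. As $L\to\infty$, its value is therefore at most

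$$\big(1-e^{-0.01}+e^{-0.01}/400+o(1)\big)L<0.0125L .$$

Now alternate weak and strong articles for $L/50$ steps, and then recommend weak ones. This earns

$$\big((1-e^{-0.4})/20+e^{-0.4}/400+o(1)\big)L>0.018L .$$

The ratio is below $0.7$. ∎

### A.2 Stability

**Proof of Theorem 3.** On $[0,M]$ the function $f$ is convex, $0\le f'\le1$, and $af'(a)=\rho f(a)$. Hence, for $a,b\in[0,M]$ and $w\ge0$,

$$w+f(b)-f(a)\ \ge\ f'(a)\,(w+b-a).\tag{2}$$

Since the system is finite, the probability of a click is bounded by some $\bar p<1$ for both readers.

Let $s_i$ be the successor of $s$ through link $i$. After clearing denominators, the Bellman equation becomes

$$v(s)=\max_A\sum_{i\in A}\phi_i\big(w_i+\mathbb Ev(s_i)-v(s)\big),\tag{3}$$

with the same maximizers. Every term in a maximizer is nonnegative, because a negative term could be deleted.

(i) Let $A$ be the policy's assortment at $s$. By (2),

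$$w_i+\mathbb Ef(v(s_i))-f(v(s))\ \ge\ f'(v(s))\big(w_i+\mathbb Ev(s_i)-v(s)\big)\ \ge\ 0\qquad(i\in A).$$

Multiply by $\psi_i\ge\phi_i/\rho$ and sum. By (3),

$$\sum_{i\in A}\psi_i\big(w_i+\mathbb Ef(v(s_i))-f(v(s))\big)\ \ge\ \frac{f'(v(s))\,v(s)}{\rho}=f(v(s)).$$

Equivalently,

$$f(v(s))\le\frac{\sum_{i\in A}\psi_i\big(w_i+\mathbb Ef(v(s_i))\big)}{1+\sum_{i\in A}\psi_i}.\tag{4}$$

Let $J(h)$ be the policy's continuation payoff against the perturbed reader after a history $h$ ending at state $s(h)$. Let $G=\sup_h[f(v(s(h)))-J(h)]^+$, which is finite. Comparing (4) with the recursion for $J$ gives $G\le\bar pG$. Thus $G=0$.

(ii) Let $v^\circ(h)$ be the optimal continuation value against the perturbed reader. Write $h_i$ for the history following a click on $i$, and put $g=f\circ v^\circ$. An optimal assortment $A$ at $h$ satisfies

$$v^\circ(h)=\sum_{i\in A}\psi_i\big(w_i+\mathbb Ev^\circ(h_i)-v^\circ(h)\big).$$

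Multiply by $f'(v^\circ(h))$, and apply (2) and $\psi_i\le\rho\phi_i$. This gives

$$\rho g(h)\le\rho\sum_{i\in A}\phi_i\big(w_i+\mathbb Eg(h_i)-g(h)\big)^+ .$$

The links with positive terms form a feasible assortment $A'$, and

$$g(h)\le\frac{\sum_{i\in A'}\phi_i\big(w_i+\mathbb Eg(h_i)\big)}{1+\sum_{i\in A'}\phi_i}.$$

Comparison with the Bellman equation for $v$ shows that $G'=\sup_h[g(h)-v(s(h))]^+$ satisfies $G'\le\bar pG'$. Thus $G'=0$.

(iii) Take a chain of $\lceil m\ln(1/a)\rceil$ single links of value zero, ending at a state with a self-loop of value $1/m$. Give every link odds $m$. The last state has value 1, and $v(s_0)\to a$ as $m\to\infty$. With odds $m/\rho$, the last state has value $1/\rho$ and is reached with probability tending to $a^\rho$. Hence $v^\circ\to a^\rho/\rho$. ∎

**Proof of Lemma 1.** Run the given policy on a virtual visit. Suppose that the real host is $x$, the virtual host is $x'$, and the policy proposes $A$. Put $\vartheta=e^{-\delta}$ if $x=x'$, and $\vartheta=e^{-R}$ otherwise.

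With probability $\vartheta$, show $A$ to the reader and copy her response into the virtual visit. Otherwise, take no real step and draw a *fictitious* response from

$$\frac{P'(\cdot\mid x',A)-\vartheta P(\cdot\mid x,A)}{1-\vartheta}.$$

The hypotheses make this a probability distribution. The virtual response has conditional law $P'(\cdot\mid x',A)$, so the virtual visit earns $J$ in expectation.

Every real click is also a virtual click, so all displayed assortments are feasible. If the virtual visit ends first, continue arbitrarily. The only value lost is that of the fictitious clicks.

Let $Z$ be the number of virtual clicks. At a step with $x=x'$, a fictitious click has probability

$$P'(\text{click})-e^{-\delta}P(\text{click})\le(1-e^{-2\delta})P'(\text{click})\le2\delta P'(\text{click}).$$

Every maximal run of fictitious clicks begins at such a step, because a real click makes the hosts equal. The expected number of runs is therefore at most $2\delta\,\mathbb EZ$.

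A run continues at each further step with conditional probability at most $1-e^{-R}$, so its conditional expected length is at most $e^R$. Each click is worth at most 1, and $J\ge e^{-R}\mathbb EZ$. The expected loss is thus at most $2\delta e^{2R}J$. ∎

### A.3 The approximation scheme

**Proof of Lemma 2.** Run an optimal Markov policy $\pi$ with stocks $c$. Consider a node $z$ whose entry uses resource $r$, and let $0\le i<q$. Define *block* $(z,i)$ to start just after the $(iD+1)$th entry to $z$. It ends with the $((i+1)D+1)$th entry to $z$, or with the visit if that comes first. Let $W_{z,i}$ be the value collected in the block, and zero if the block never starts.

For fixed $z$ the blocks are disjoint. Hence some $i$ satisfies

$$\sum_z\mathbb EW_{z,i}\le\frac Sq\,V(c).$$

Fix this $i$. Let $\tau$ be the first time that some node using $r$ is entered for the $(iD+1)$th time. Before $\tau$, at most $S(q-1)D$ units of $r$ are used. Starting from $c_r-D$, at least $c_r-SqD\ge\ell$ units would remain. So $\pi$ can be followed with the reduced stock until $\tau$, or throughout the visit if $\tau$ never occurs.

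Suppose that the original run is in state $(z,c')$ at $\tau$. If it enters $z$ another $D$ times, its stocks are then componentwise at most $c'-De_r$. Otherwise, it collects nothing after the block. By optimality of $\pi$ and monotonicity of $V$,

$$V(z,c')\le\mathbb E[W_{z,i}\mid\text{history at }\tau]+V(z,c'-De_r).$$

With the reduced stock, follow $\pi$ until $\tau$ and then act optimally. The expected loss is at most $\sum_z\mathbb EW_{z,i}$. ∎

**Proof of Lemma 3.** An abundant resource satisfies

$$D_r\ge2\ell,\qquad D_r\ge\frac{c_r}{2\Delta},\qquad SqD_r+\ell\le\frac{c_r}{2}+\ell\le c_r .$$

Let $c^-$ be obtained by reducing each abundant stock by $D_r$. At most $N+1$ applications of Lemma 2 give $V(c^-)\ge(1-\eta)V(c)$.

Draw all the counters' coins in advance, revealing each only when it is used. Let $Y_r$ be the number of uses that brings counter $r$ to zero. It is a sum of $B$ independent geometric variables, with $\mathbb EY_r=m_r$ and $\operatorname{Var}Y_r\le m_r^2/B$. Chebyshev's inequality gives

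$$\mathbb P\big(|Y_r-m_r|>D_r/4\big)\le\frac{16c_r^2}{BD_r^2}\le\frac{64\Delta^2}{B}\le\frac{\zeta}{N+1}.$$

So there is an event $E$, determined by the coins and of probability at least $1-\zeta$, on which every abundant $r$ satisfies

$$c_r-D_r\le Y_r\le c_r-\ell .\tag{5}$$

On $E$, a positive counter means that at least $\ell$ units actually remain. This proves the second claim.

For the first claim, run an optimal policy for $c^-$ in the counter model, and stop if a counter forbids its pattern. By (5), this never happens on $E$. The unstopped trajectory is independent of the coins. Hence $\tilde V\ge\mathbb P(E)V(c^-)$. ∎

**Proof of Theorem 1.** We first bound the continuation values, then prove the two guarantees, and finally bound the running time.

*Step 1: continuation values.* In the logit model let $\Lambda=\sum_pe^{\alpha+\lambda_p}$. In the smooth model let $\Lambda$ be the odds of a click at any one host and assortment. For both the actual reader and the cell model, the total odds of a click are at most $e^{2R}\Lambda$. For a full assortment they are at least $\xi=e^{-2R}\Lambda$.

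Thus $M=\min\{T,e^{2R}\Lambda\}$ bounds all their continuation values. It also bounds those of the counter model: if time is abundant, the expected remaining life of its counter is at most $m_0\le T$.

Always filling every position shows that

$$V^*\ge e^{-R}\sum_{t=1}^T\Big(\frac{\xi}{1+\xi}\Big)^t\ge e^{-R}\frac{\xi T}{\xi+T}\ge\tfrac12e^{-5R}M\ge e^{-6R}M,\tag{6}$$

where we used $(1+1/\xi)^T\ge1+T/\xi$. In particular, $\zeta M\le\varepsilon V^*/8$.

Rounding the click values changes the payoff of every policy by a factor between $e^{-\delta}$ and $e^\delta$. We use rounded values until the last inequality of each case. Let $v^\circ\ge e^{-\delta}V^*$ be the resulting optimum against the actual reader.

*Step 2: the logit model.* The actual reader is a $\rho$-perturbation of the rounded model, with $\rho=e^{2\delta}\le1+3\delta$. For $a\in[V^*/2,M]$, (6) gives $\ln(M/a)\le7R$. Therefore

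$$\frac{f(a)}a=\exp\{-2\delta-(\rho-1)\ln(M/a)\}\ge1-23R\delta\ge1-\frac\varepsilon8 .\tag{7}$$

Theorem 3(ii) yields $V(c)\ge(1-\varepsilon/8)v^\circ$. By Lemma 3,

$$\tilde V\ge(1-\delta-3\varepsilon/8)V^*\ge V^*/2.\tag{8}$$

The counter model is itself a logit system. Consider a reader in this system who behaves as the actual reader until an infeasible pattern is prescribed, and who follows the system's own odds from then on. She is $\rho$-perturbed, so Theorem 3(i) gives an expected payoff of at least $f(\tilde V)$.

An infeasible pattern occurs with probability at most $\zeta$, and the conditional expected payoff from then on is at most $M$. Hence the procedure earns at least $f(\tilde V)-\zeta M$ against the actual reader. Combining (7) and (8), and restoring the true values, gives at least

$$(1-2\delta-5\varepsilon/8)V^*\ge(1-\varepsilon)V^*.\tag{9}$$

*Step 3: the smooth model.* The rounded probabilities are values of the same function $P$ at nearby descriptions. Lemma 1 therefore applies in both directions between the true and rounded models, with $2\delta e^{2R}=\varepsilon/8$.

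One direction gives $V(c)\ge(1-\varepsilon/8)v^\circ$, so (8) holds. By Lemma 3 and Step 1, the policy in step 3 of the procedure earns at least $\tilde V-\zeta M$ in the rounded model. Converting it by Lemma 1 and restoring the true values gives (9) again. The conversion takes at most $e^R$ virtual steps per displayed page in expectation.

*Step 4: running time.* One pass sorts the articles into cells. The counter model has at most $(S+1)(C+1)^{N+1}$ states. Since $N\ge1/\varepsilon$, we have $\log C=O(R+\log(\ell N|\mathcal U|))$. Every action ends the visit with positive probability, so the standard linear program solves the model in time polynomial in the numbers of states and patterns.

The smooth model has at most $N^\ell$ patterns. In the logit model, each term of (3) is $e^{\lambda_p}$ times a number that depends only on the state and the linked cell. Some maximizer therefore drops the negative terms and fills positions, in decreasing order of $\lambda_p$, with cells in decreasing order of that number. Such a pattern is determined by an ordering of the cells and their multiplicities. Hence $N!\,(\ell+1)^N$ patterns suffice, and both time bounds follow. ∎

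### A.4 Lower bounds

We use the following consequence of the quasi-linear PCP theorem (Ben-Sasson and Sudan 2008; Dinur 2007) and the reduction to bounded occurrences (Papadimitriou and Yannakakis 1991). There are constants $\kappa_0>0$ and $b_0$, and a polynomial-time map from 3CNF formulas with $m$ clauses to 3CNF formulas with $m'\le m\,\mathrm{polylog}\,m$ clauses in which each variable occurs at most $b_0$ times. The map preserves satisfiability. If the input is unsatisfiable, every assignment violates at least $\kappa_0m'$ output clauses.

The next lemma is a directed, size-preserving form of a known gap (Papadimitriou and Yannakakis 1993). We include a proof based on the textbook reduction (Sipser 2013).

**Lemma 4** *There is a constant $\kappa\in(0,1)$ and a polynomial-time map from 3CNF formulas with $m$ clauses to digraphs with a source $x_0$ and $n\le m\,\mathrm{polylog}\,m$ other vertices, with the following properties. A satisfiable formula gives a Hamiltonian path from $x_0$. For an unsatisfiable formula, every ordering of the vertices starting at $x_0$ has at least $\kappa n$ consecutive pairs that are not arcs.*

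**Proof.** Apply the map above. By taking disjoint copies, we may assume that $m'$ exceeds a suitable constant. For a variable with $k$ occurrences, form a *row*

$$e,\ t_0,\ a_1,\ b_1,\ t_1,\ \dots,\ a_k,\ b_k,\ t_k,\ e',$$

with arcs in both directions between neighbors. Join the rows in series through junction vertices, starting at $x_0$. Each junction points to both ends of the next row, and those ends point to the following junction.

Add a vertex for each clause. If the $i$th occurrence of a variable is in clause $\Gamma$, add $a_i\to\Gamma\to b_i$ for a positive occurrence, and $b_i\to\Gamma\to a_i$ for a negative one. Then $n=\Theta(m')$.

Given a satisfying assignment, traverse true rows rightward and false rows leftward, with one detour through each clause. This is a Hamiltonian path.

Conversely, take an ordering with $j$ non-arcs. Call a vertex *broken* if it is first, last, or part of such a pair. There are at most $2j+2$ broken vertices. Call a row *clean* if it contains none.

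In a clean row, each $t_i$ is traversed rightward or leftward, since it has only two neighbors. If $t_{i-1}$ were traversed rightward and $t_i$ leftward, both $a_i$ and $b_i$ would have to be followed by their clause vertex. In the opposite case, both would have to be preceded by it. Neither is possible, so a clean row has a single direction. Set its variable to true exactly when that direction is rightward, and set the other variables arbitrarily.

In a clean leftward row, each $a_i$ is followed by $t_{i-1}$. In a clean rightward row, each $b_i$ is followed by $t_i$. Thus an unbroken clause vertex entered from a clean row is satisfied. At most $b_0(2j+2)$ clauses are therefore violated. For an unsatisfiable formula this gives $j\ge\kappa_0m'/(2b_0)-1\ge\kappa n$ for a suitable constant $\kappa$. ∎

**Proof of Theorem 2.** When $\ell=1$, a policy is a distribution over sequences of articles. A sequence can be sampled by feeding the policy a click at every step, and its value can be computed exactly. By Markov's inequality, a $(1-\varepsilon)$-optimal policy yields a sequence of value greater than $(1-3\varepsilon)V^*$ with probability at least $2/3$. It therefore suffices to create a relative gap of $3\varepsilon$ between the two cases of Lemma 4.

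(a) Let the articles be the vertices of the digraph, with $T=n$. Place them at distinct points $\xi_x$ of a grid in $[0,1]^d$ with spacing $\omega=1/\lceil(n+1)^{1/d}\rceil$. Define

$$\chi(\xi,\xi')=\max_{\text{arcs }(x,y)}\big(\omega-\max\{\|\xi-\xi_x\|,\|\xi'-\xi_y\|\}\big)^+ .$$

Let the odds be $n(1+\chi)$, so that $\alpha=\ln n$ and $\sigma=\ln(1+\chi)$. The function $\sigma$ is 1-Lipschitz with values in $[0,\ln2]$. Both log-probabilities are 1-Lipschitz functions of $\sigma$. The instance thus belongs to both models with $R=1$.

The odds are $n(1+\omega)$ on arcs and $n$ on other pairs. The corresponding click probabilities $p_1$ and $p_0$ satisfy

$$p_1^n\ge\frac1e,\qquad\frac{p_0}{p_1}=1-\frac{\omega}{(n+1)(1+\omega)}\le1-\frac{\omega}{4n}.$$

A Hamiltonian path earns $V_1=\sum_{t=1}^np_1^t\le n$.

In the other case, complete any sequence to an ordering, which can only increase its value. For each $t\ge n-\kappa n/2$, the first $t$ steps contain at least $\kappa n/2$ non-arcs. The value is therefore at most

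$$V_1-\frac{\kappa n}{2e}\big(1-e^{-\kappa\omega/8}\big)\le(1-\Omega(\omega))V_1 .$$

We may take $\varepsilon=\Theta(n^{-1/d})$. The proposed algorithm would then decide 3SAT in time $2^{O(n^{1-\nu/d})}\mathrm{poly}(n)=2^{o(m)}$, contradicting the hypothesis.

(b) In this part $n$ continues to denote the number of vertices other than $x_0$. Choose $2n+2$ equally spaced *labels* spanning $[1,2]$. Name them $x_0^+$, $z$, and $v^-,v^+$ for each vertex $v\ne x_0$. Put

$$L=\lceil64n/\kappa\rceil,\qquad b=\frac1{2(2n+1)^2},\qquad H=\Big\lceil L\ln\frac{4L}{b\kappa}\Big\rceil .$$

Each article has an entry label $t$ and an exit label $a$. The landing article has exit label $a_0=x_0^+$. The catalog consists of:

- a *vertex article* $(v^-,v^+)$ and an article $(v^+,z)$ for each $v\ne x_0$;
- an article $(u^+,v^-)$ for each arc $(u,v)$;
- $H$ copies of $(z,z)$.

Let $T$ be the size of this catalog, which is polynomial in $n$. Define

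$$g(t)=\frac{L+t^2}{6-2t},\qquad Q(t)=\frac{L^2}{L+t^2},\qquad F(a)=\frac{L^2}{L+6a-a^2}.$$

From a host with exit label $a$, an article with entry label $t$ has odds $g(t)/a$. This has the required form, with $e^\alpha=L/3$, $\beta=-\ln a$ and $\gamma=\ln(3g(t)/L)$. Both $\beta$ and $\gamma$ lie in $[-1,1]$. The probability of leaving lies in $[1/L,8/L]$.

Give article $(t,a)$ the value $Q(t)-F(a)$, plus a bonus $b$ if it is a vertex article. Since $t^2\in[1,4]$ and $6a-a^2\in[5,8]$, all values lie in $[1/2,8]$. Dividing them by 8 meets the normalization of §2.1 and does not affect relative gaps.

The construction rests on the identity

$$\frac{g(t)}{g(t)+a}\,Q(t)=\frac{L^2}{L+6a-a^2+(a-t)^2}=:F(a)-G(a,t).$$

Here $G(a,a)=0$. For distinct labels,

$$G(a,t)\ge\frac{L^2(a-t)^2}{(L+8)(L+9)}\ge\frac{(a-t)^2}{2}\ge b .$$

Consider a sequence with labels $(t_i,a_i)$ for $i=1,\dots,k$. Let $\pi_i$ be the probability of reaching its $i$th article, with $\pi_0=1$. By the identity, its value telescopes to

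$$F(a_0)-\pi_kF(a_k)-\sum_{i=1}^k\pi_{i-1}G(a_{i-1},t_i)+b\sum_{i:\ \text{vertex article}}\pi_i .\tag{10}$$

Given a Hamiltonian path, follow its $2n$ arc and vertex articles, move to label $z$, and use the $H$ copies. Every $G$ term vanishes. Each vertex article is reached with probability at least $1-16n/L\ge1-\kappa/4$. Also, $\pi_kF(a_k)\le Le^{-H/L}\le b\kappa/4$. The value is therefore at least $F(a_0)+bn(1-\kappa/2)$.

In the other case, take any sequence and list its vertex articles in order, starting from $x_0$. This list extends to an ordering of all vertices, so at most $(1-\kappa)n$ of its consecutive pairs are arcs.

If a consecutive pair $(u,v)$ is not an arc, some step after $u$ and no later than $v$ has mismatched labels. Since $\pi_i$ is nonincreasing, that step's $G$ term in (10) is at least the bonus term of $v$. Different pairs use different steps. The value is therefore at most $F(a_0)+bn(1-\kappa)$.

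The two cases differ by at least $b\kappa n/2=\Theta(1/n)$, while (10) gives $V^*\le L+bn=O(n)$. The reduction takes polynomial time, which proves NP-hardness. We may also take $\varepsilon=\Theta(n^{-2})$. The proposed algorithm would then decide 3SAT in time $2^{O(n^{1-2\nu})}\mathrm{poly}(n)=2^{o(m)}$, contradicting the hypothesis. ∎
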